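\documentclass[12pt,letterpaper,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\aug}{\mathrm{aug}}

\begin{document}

\title{A Short Proof of Ultimate Boundedness\\ for Unsaturated Hopfield Parameter Estimators,\\ with Corrected Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Silva (arXiv:2511.02110) asserts that a projector-based Hopfield neural network (HNN) tracks a moving parameter vector, up to an explicit radius, at the exponential rate $\gamma_\star=\kappa\delta c_\star$, where $\kappa$ is the network gain. It assumes curvature at least $c_\star>0$, activation slopes in $[\delta,1]$ along the trajectory, bounded target speed, and a disturbance that is bounded pointwise or in mean square. We prove ultimate boundedness at this rate under these hypotheses. The proof differentiates one weighted squared error, a Bregman divergence, and integrates one scalar inequality.

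The inequalities printed in that theorem are false, as we show by example, so our constants necessarily differ: the transient carries a factor $\delta^{-1/2}$ and the radius is corrected. Under the same hypotheses, neither the rate nor any coefficient of our bound can be improved by a factor depending only on $\delta$.
\end{abstract}

\section{Introduction and Background}\label{sec:intro}

\subsection{Problem setting and motivation}
The constraint-aware HNN (CA-HNN) of \cite{Silva25} estimates a time-varying target $v^*(t)$ by a neuron output $v(t)$. Its main guarantee, \cite[Thm.~1]{Silva25}, is global uniform ultimate boundedness (GUUB) of the error $e=v-v^*$: every unsaturated trajectory approaches an explicit ball about the target at rate $\gamma_\star$. With $E=\frac12\|e\|^2$ and the notation of Sections~\ref{sec:mapping} and~\ref{sec:stability}, inequalities (14) and (16) of that theorem are
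\begin{align}
\dot E&\le-2\gamma(t)E+\frac{L_{\mathrm{map}}^2+\kappa^2H_\star^2L_d+L_{\dot\theta}^2}{4\gamma_\star},\label{eq:old1}\\
\|e(t)\|&\le\ee^{-\gamma_\star(t-t_0)}\|e(t_0)\|
+\sqrt{\frac{P_{\mathrm{map}}}{\gamma_\star}+\frac{\kappa^2H_\star^2L_d+L_{\dot\theta}^2}{4\gamma_\star^2}}.\label{eq:old2}
\end{align}
Here $P_{\mathrm{map}}=\frac12L_{\dot T}\alpha^2+L_{\dot b}\alpha+L_bL_{\dot b}$, and we read $L_{\dot T},L_{\dot b},L_b$ as bounds on $\|\dot T\|,\|\dot b\|,\|b\|$.

The argument in \cite{Silva25}, the only one we know for this theorem, combines a coercivity lemma, three applications of Young's inequality and a comparison step. It has two gaps. First, it infers $e^\top D\Pi e\ge\delta c\|e\|^2$ from $D\succeq\delta I$ and $\Pi\succeq cI$, which can fail when the matrices do not commute. Second, the Young terms use up all of the contraction. In fact \eqref{eq:old1} and \eqref{eq:old2} fail for a single neuron (Example~\ref{ex:radius}). \emph{We therefore do not prove the printed inequalities.} We prove the GUUB assertion, with its hypotheses and its rate, and determine the correct constants.

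\subsection{Hopfield neural networks}
Graded-response networks go back to Hopfield \cite{Hopfield84}. For least-squares HNN estimators, Atencia, Joya and Sandoval \cite{Atencia04} proved convergence to a bounded neighbourhood of time-varying parameters. Alonso, Mendon\c{c}a and Rocha \cite{Alonso09} studied stability and robustness using, as we recall it, a logarithmic Lyapunov function of the same type as ours.

That type of function is classical. It is a Bregman divergence \cite{Bregman67}, the usual Lyapunov function for mirror descent \cite{NY83}, and Halder \emph{et al.} \cite{Halder19} interpret the HNN flow as natural gradient and mirror descent. Such functions are used in adaptive control \cite{Lee18,Boffi21}, and dividing by the state-dependent gain inside an integral is standard for Cohen--Grossberg networks \cite{CG83}. Closest to our setting, Silva's later paper \cite{Silva26} applies a Bregman divergence to a projector-based HNN with fixed weights and bias. Its ultimate bound concerns a sampled control loop and assumes a Lyapunov decrease over each cycle.

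Taking the square root of a Lyapunov function is a textbook step \cite[Ch.~9]{Khalil02}, and tracking bounds of the form (target speed)/(rate) are known for contracting systems \cite{Davydov23}. We claim none of these ideas. Our part is to arrange them so that the moving target and the disturbance cost nothing in the rate and the constants come out sharp.

\subsection{Contributions}
Under the curvature, unsaturation and forcing bounds of Assumptions~\ref{as:curv}--\ref{as:force}, we obtain the following.
\begin{itemize}
\item \emph{A short proof of GUUB at rate $\gamma_\star$.} It needs no preliminary lemma, no Young inequality and no separate treatment of the three perturbations. It also covers mean-square disturbances and the compensated estimator.
\item \emph{The correct constants.} Three examples show why the printed constants must change, and a two-neuron family shows that ours are best possible among constants depending only on $\delta$.
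\end{itemize}

\subsection{Paper organization}
Section~\ref{sec:mapping} recalls the estimators. Section~\ref{sec:stability} contains the theorems and their complete proofs. Section~\ref{sec:examples}, on which those proofs do not depend, gives the counterexamples and the sharpness result. Section~\ref{sec:conclusions} records the limitations.

\section{Mapping Constrained Estimation onto a Hopfield Neural Network}\label{sec:mapping}

Both constructions below are from \cite{Silva25}. Norms are Euclidean or spectral, and $x_+=\max\{x,0\}$.

\subsection{Mapping the constrained problem}
Let $W(t)$ be a regressor with $p$ columns, and let $A$ be a constraint matrix whose parameter columns form $A_\theta$ and whose other columns belong to slack neurons. Both $W(t)$ and $A$ have full row rank. For $\eta>0$ put
\[
P_W=W^\top(WW^\top)^{-1}W,\qquad P_{A,\theta}=A_\theta^\top(AA^\top)^{-1}A_\theta,\qquad \Pi=P_W+\eta P_{A,\theta}.
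\]
As $P_{A,\theta}$ is a principal block of an orthogonal projector, $\|\Pi\|\le1+\eta$. The weights are $T=-\Pi$, and the bias $b$ and target $v^*$ satisfy $Tv^*+b=0$. Hence $Tv+b=-\Pi e$, and the estimator of \cite[Thm.~1]{Silva25} is
\begin{equation}\label{eq:hnn}
\dot v=\kappa D(v)\bigl(-\Pi(t)e+Hd(t)\bigr),\qquad D(v)=\operatorname{diag}\bigl(\sigma(v_i)\bigr),\qquad\kappa=\tfrac{\alpha\beta}{2}.
\end{equation}
Here $\alpha,\beta>0$, and $\sigma(s)=f'(f^{-1}(s/\alpha))$ is the slope of the activation $f$ at output $s$. The matrix $H$ has $p$ rows and may depend on time.

We make explicit the regularity that is tacit in \cite{Silva25}. The activation is $C^1$ and strictly increasing, with $f'\le1$. For $f=\tanh$ this gives $\sigma(s)=1-s^2/\alpha^2$. All signals are measurable, and $v,v^*$ are locally absolutely continuous with coordinates in the interval $\alpha f(\mathbb R)$. Differential relations hold almost everywhere.

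\subsection{Mapping the problem with compensation neurons}
The compensated estimator (CA$^2$-HNN) appends $m$ neurons that estimate $d\in\mathbb R^m$. Let $P_{\mathrm{WH}}$ be the orthogonal projector onto the row space of the regressor augmented by its $m$ disturbance columns. The state $v=(v_\theta,v_d)$ obeys
\begin{equation}\label{eq:aug}
\dot v=-\kappa D(v)\,\Pi_\aug(t)\bigl(v-(v_\theta^*,d)\bigr),\qquad
\Pi_\aug=P_{\mathrm{WH}}+\eta\operatorname{blkdiag}(P_{A,\theta},0_m).
\end{equation}

\section{Stability and Tracking Analysis of the HNN Estimator}\label{sec:stability}

\begin{remark}[The scalar model]
If $\dot y\le-\gamma(y-r)$ with $\gamma>0$, the excess of $y$ over $r$ decays at the full rate $\gamma$. We reduce \eqref{eq:hnn} to this inequality. The obstacle is the factor $D(v)$ in front of $\Pi$, and we cancel it by weighting each coordinate with the reciprocal of its slope.
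\end{remark}

\subsection{Global bounds}

\begin{assumption}[Joint identifiability]\label{as:curv}
$c(t)=\lambda_{\min}(\Pi(t))\ge c_\star>0$ for all $t\ge t_0$.
\end{assumption}

\begin{assumption}[Unsaturation]\label{as:slope}
For some $\delta\in(0,1]$, $D(v(t))\succeq\delta I$ for all $t\ge t_0$.
\end{assumption}

\begin{assumption}[Bounded forcing]\label{as:force}
$\|\dot v^*\|\le L$, $\|H\|\le H_\star$ and $\|d\|^2\le L_d$ for $t\ge t_0$.
\end{assumption}

The hypotheses of \cite[Thm.~1]{Silva25} give these with $L=L_{\mathrm{map}}+L_{\dot\theta}$, the sum of the bounds on the mapping and drift parts of $\dot v^*$. They also include $D(v^*)\succeq\delta I$, which we do not need. Define
\begin{equation}\label{eq:const}
\gamma(t)=\kappa\delta c(t),\qquad\gamma_\star=\kappa\delta c_\star,\qquad
r=\frac{H_\star\sqrt{L_d}}{c_\star}+\frac{L}{\gamma_\star},\qquad\rho=\frac r{\sqrt\delta}.
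\end{equation}

In the \emph{mean-square case} the signals are jointly measurable random processes, and we write $\|X\|_\rms=(\mathbb E\|X\|^2)^{1/2}$. We require $\|e(t_0)\|_\rms<\infty$, which is automatic for $\tanh$. The assumptions hold almost surely with deterministic constants, except that $d$ need only satisfy $\mathbb E\|d(t)\|^2\le L_d$. For mean $\mu$ and covariance $\Sigma_d$, one may take $L_d=\|\mu\|^2+\operatorname{tr}\Sigma_d$.

\begin{theorem}[GUUB for the CA-HNN estimator]\label{thm:main}
Under Assumptions~\ref{as:curv}--\ref{as:force}, the error of \eqref{eq:hnn} satisfies, for all $t\ge t_0$,
\begin{equation}\label{eq:main}
\|e(t)\|\le\frac{\ee^{-\gamma_\star(t-t_0)}}{\sqrt\delta}\,\bigl(\|e(t_0)\|-r\bigr)_++\rho .
\end{equation}
Thus the estimator is GUUB with rate $\gamma_\star$ and radius $\rho$. In the mean-square case, \eqref{eq:main} holds with $\|\cdot\|_\rms$ in place of $\|\cdot\|$.
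\end{theorem}

\begin{IEEEproof}
The weight $\omega(s)=\delta/\max\{\sigma(s),\delta\}$ is continuous with values in $[\delta,1]$. Therefore
\begin{equation}\label{eq:V}
V=\sum_{i=1}^p\int_{v_i^*}^{v_i}(s-v_i^*)\,\omega(s)\,ds
\qquad\text{satisfies}\qquad\delta\|e\|^2\le2V\le\|e\|^2 .
\end{equation}
Put $z_i=\int_{v_i^*}^{v_i}\omega(s)\,ds$, so that $|z_i|\le|e_i|$. Along the trajectory $\omega(v_i)\sigma(v_i)=\delta$, by Assumption~\ref{as:slope}. The chain rule and Cauchy--Schwarz give
\begin{equation}\label{eq:Vdot}
\begin{split}
\dot V=\sum_ie_i\,\omega(v_i)\,\dot v_i-z^\top\dot v^*
&=\kappa\delta\,e^\top(-\Pi e+Hd)-z^\top\dot v^*\\
&\le-\gamma(t)\|e\|^2+g\|e\|,
\end{split}
\end{equation}
where $g=\kappa\delta H_\star\|d\|+L\le\gamma_\star r$. Let $y=\sqrt{2V}\le\|e\|$. Wherever $y>r$,
\begin{equation}\label{eq:y}
y\dot y\le-\gamma_\star\|e\|\,(\|e\|-r)\le-\gamma_\star\,y\,(y-r),
\end{equation}
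so $\dot y\le-\gamma_\star(y-r)$. The continuous function $\ee^{\gamma_\star t}(y-r)_+$ is thus nonincreasing on each interval where it is positive, hence everywhere. Since $\sqrt\delta\|e(t)\|\le y(t)$ and $y(t_0)\le\|e(t_0)\|$, this proves \eqref{eq:main}.

In the mean-square case, \eqref{eq:Vdot} holds pathwise and $\|g\|_\rms\le\gamma_\star r$. Its right side is at most $g^2/(4\gamma_\star)$, so $\mathbb EV$ and $\mathbb E\|e\|^2$ are locally bounded. By the equality in \eqref{eq:Vdot}, so is $\mathbb E|\dot V|$. Fubini and Cauchy--Schwarz now give $\frac d{dt}\mathbb EV\le-\gamma_\star\|e\|_\rms(\|e\|_\rms-r)$. Continue from \eqref{eq:y} with $y=\sqrt{2\mathbb EV}$.
\end{IEEEproof}

\begin{remark}[Correspondence with the printed statement]
Inequality \eqref{eq:Vdot} replaces \eqref{eq:old1}, and gives $\dot V\le-2\gamma(t)V$ when there is no forcing. Inequality \eqref{eq:main} replaces \eqref{eq:old2}. Squaring it gives the counterpart of \cite[(15)]{Silva25},
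\[
E(t)\le\tfrac2\delta\,\ee^{-2\gamma_\star(t-t_0)}E(t_0)+\rho^2 .
\]
For $f=\tanh$ and $|v_i|\le\alpha/2$ we may take $\delta=\frac34$, and then
\[
\gamma_\star=\frac{3\alpha\beta}8c_\star,\qquad
\rho=\frac2{\sqrt3\,c_\star}\Bigl(H_\star\sqrt{L_d}+\frac{8(L_{\mathrm{map}}+L_{\dot\theta})}{3\alpha\beta}\Bigr).
\]
By Cauchy--Schwarz, this is at most $\sqrt{41/3}<3.7$ times the radius that \eqref{eq:old1} would have implied. For Lipschitz $T,b$, the radius can also be expressed through $L_{\dot T},L_{\dot b},L_b$. Indeed $\Pi\dot v^*=\dot b+\dot Tv^*$ and $\|v^*\|\le L_b/c_\star$, so $L=L_{\dot b}/c_\star+L_{\dot T}L_b/c_\star^2$ is admissible.
\end{remark}

The proof used only that $\Pi$ is bounded and $e^\top\Pi e\ge c(t)\|e\|^2$. It therefore yields the GUUB assertion of \cite[Thm.~2]{Silva25} too, again with our constants.

\begin{theorem}[GUUB for the CA$^2$-HNN estimator]\label{thm:aug}
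Let Assumptions~\ref{as:curv} and~\ref{as:slope} hold for $\Pi_\aug$ and the whole state of \eqref{eq:aug}, with $c_\star,\gamma_\star$ denoting the augmented constants.
\begin{enumerate}
\item If $v^*=(v_\theta^*,d)$ has speed at most $L$, then \eqref{eq:main} holds with $r=L/\gamma_\star$.
\item In the mean-square case, let $d$ have constant mean $\mu\in(\alpha f(\mathbb R))^m$ and covariance $\Sigma_d$, and let $\|\dot v_\theta^*\|\le L$. Then \eqref{eq:main} holds in $\|\cdot\|_\rms$ for $v^*=(v_\theta^*,\mu)$, with $r=\sqrt{\operatorname{tr}\Sigma_d}/c_\star+L/\gamma_\star$.
\end{enumerate}
In both cases $\rho=r/\sqrt\delta$.
\end{theorem}

\begin{IEEEproof}
In case 1, \eqref{eq:aug} has the form \eqref{eq:hnn} with no disturbance. In case 2 it has that form with disturbance term $\Pi_\aug(0,d-\mu)=P_{\mathrm{WH}}(0,d-\mu)$, and $\|P_{\mathrm{WH}}\|\le1$.
\end{IEEEproof}

\subsection{Tuning rules}

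\paragraph{Securing unsaturation}
Let $f=\tanh$ and let Assumptions~\ref{as:curv} and~\ref{as:force} hold deterministically. Then Assumption~\ref{as:slope} follows from
\[
\sup_{t,i}|v_i^*(t)|+\delta^{-1/2}\max\{r,\|e(t_0)\|\}<\alpha\sqrt{1-\delta}.
\]
Indeed, if some $|v_i|$ reached $\alpha\sqrt{1-\delta}$, then \eqref{eq:main} would hold up to the first such time and give a contradiction there.

\paragraph{Choosing $\beta$}
Raising $\beta$ increases the rate and shrinks the part of $\rho$ due to target motion. It leaves the disturbance part unchanged, as it must, since the equilibria of \eqref{eq:hnn} do not depend on $\beta$.

\section{Analytical Test Cases}\label{sec:examples}

\subsection{Estimation model}
Throughout this section $f=\tanh$, $\alpha=1$, $\beta=2$, $H=I$, $t_0=0$ and $A=[\,I\ \ {-I}\,]$. Thus $\kappa=1$ and $P_{A,\theta}=\frac12I$. In the \emph{planar model}, $p=2$, $W$ is a nonzero row and $\eta=2c$, so that $\Pi=P_W+cI$ and $c_\star=c$. We write $n=(0,1)^\top$.

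\subsection{Failure of the printed bounds}
Each example has a forward-invariant set inside $[-\frac12,\frac12]^p$ that contains the target, so the hypotheses of \cite[Thm.~1]{Silva25} hold with $\delta=\frac34$.

\begin{example}[The radius]\label{ex:radius}
Take $p=1$, $W=1$, $\eta=2$, $v^*=0$ and $d=\frac12$. Then $\dot v=(1-v^2)(\frac12-2v)$, the interval $[-\frac12,\frac12]$ is invariant, $\gamma_\star=\frac32$, and the mapping and drift terms vanish. For the solution $v\equiv\frac14$, inequality \eqref{eq:old1} reads $0\le-\frac3{32}+\frac1{24}$, and \eqref{eq:old2} gives $\frac14\le\frac16$ as $t\to\infty$. Both are false.
\end{example}

\begin{example}[The transient]
In the planar model take $W=(7,-4)$, $c=10^{-3}$, $v^*=0$ and $d=0$. The vector field points into the box $|7v_1|\le2$, $|4v_2|\le2$ on each face, so the box is invariant. At $v(0)=(\frac14,\frac12)^\top$ we have $Wv=-\frac14$, $WDv=\frac9{64}$ and $v^\top Dv=\frac{63}{256}$. Hence
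\[
\dot E(0)=-v^\top D\Pi v=\tfrac1{256}\bigl(\tfrac9{65}-63c\bigr)>0 .
\]
The error grows although every perturbation is zero. Enlarging the coefficients of the perturbation terms therefore cannot rescue \eqref{eq:old1} or \eqref{eq:old2}.
\end{example}

\begin{example}[The term $P_{\mathrm{map}}$]
In the planar model take $W=(1,0)$, $d=0$, $v(0)=0$ and $v^*=\frac12\sin(ct)\,n$. Assign all target motion to the mapping part, as the statement in \cite{Silva25} permits. The square $[-\frac12,\frac12]^2$ is invariant. In the time $s=ct$ we have $v_2'=(1-v_2^2)(\frac12\sin s-v_2)$, so $\limsup\|e\|$ does not depend on $c$. It is positive, because $e\to0$ would force $v_2'\to0$ while $v_2$ follows $\frac12\sin s$. However, $L_{\dot T}=0$, $L_b=c/2$ and $L_{\dot b}=c^2/2$, so the radius in \eqref{eq:old2} is $O(\sqrt c)$ as $c\to0$.
\end{example}

\subsection{Sharpness of the corrected bound}

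\begin{proposition}[Optimal constants]\label{prop:sharp}
Fix $\delta\in(0,1)$. Suppose that $M,\nu,K_1,K_2$ depend only on $\delta$, and that
\begin{equation}\label{eq:cand}
\|e(t)\|\le M\ee^{-\nu\gamma_\star t}\|e(0)\|+K_1\frac{H_\star\sqrt{L_d}}{c_\star}+K_2\frac L{\gamma_\star}\qquad(t\ge0)
\end{equation}
for every planar model with piecewise smooth data that satisfies Assumptions~\ref{as:curv}--\ref{as:force}. Then $\nu\le1$ and $M,K_1,K_2\ge\delta^{-1/2}$. This remains true if $v$ and $v^*$ are required to lie in a forward-invariant set on which $D\succeq\delta I$.
\end{proposition}

\begin{IEEEproof}
We let the error evolve in a neuron of slope nearly $\delta$, and then rotate it quickly into a neuron of slope nearly $1$. Fix $\tau>0$ and $x_0,r_1,r_2\ge0$, not all zero. For small $\varepsilon>0$ put
\begin{gather*}
c=\varepsilon^2,\qquad\gamma_\star=\delta\varepsilon^2,\qquad t_1=\tau/\gamma_\star,\qquad t_2=t_1+\pi/(2\varepsilon\sqrt\delta),\qquad a=(\sqrt{1-\delta}-2\varepsilon)\,n,\\
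d=\varepsilon^4c\,r_1n,\qquad v^*(t)=a-\varepsilon^4r_2\gamma_\star\min\{t,t_2\}\,n,\qquad e(0)=\varepsilon^4x_0n .
\end{gather*}
Then $\gamma_\star t_2\to\tau$ as $\varepsilon\to0$, and the two fractions in \eqref{eq:cand} equal $\varepsilon^4r_1$ and $\varepsilon^4r_2$.

\emph{Invariant set.} Let $V_a$ be the function \eqref{eq:V} with $a$ in place of $v^*$, and let $\Omega=\{2V_a\le\delta\varepsilon^2\}$. This set lies between the balls of radii $\sqrt\delta\,\varepsilon$ and $\varepsilon$ about $a$. So it contains $v(0)$ and $v^*(t)$, and on it $D\succeq\delta I$ and $D=\operatorname{diag}(1,\delta)+O(\varepsilon)$. On its boundary, uniformly in $W$ and $t$,
\[
\dot V_a=\delta\,(v-a)^\top\bigl(-\Pi(v-a)+O(\varepsilon^4)\bigr)\le-\delta^2\varepsilon^4+O(\varepsilon^5)<0 .
\]
Hence $\Omega$ is forward invariant for every choice of $W(t)$. On $[0,t_2]$ the scaled error $x=e/\varepsilon^4$ obeys
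\begin{equation}\label{eq:x}
\dot x=D(v)\bigl(-P_Wx+\varepsilon^2(r_1n-x)\bigr)+\gamma_\star r_2n .
\end{equation}
In each phase below, a change of time turns \eqref{eq:x} into a linear equation on a fixed interval whose coefficients converge uniformly. The solutions then converge by Gronwall's inequality.

\emph{First phase.} On $[0,t_1)$ take $W=(1,0)$. Then $x_1\equiv0$, and in the time $s=\gamma_\star t$ the limit equation is $x_2'=r_1+r_2-x_2$. Thus
\[
x(t_1)\to Xn,\qquad X=\ee^{-\tau}x_0+(1-\ee^{-\tau})(r_1+r_2)>0 .
\]

\emph{Second phase.} Let $Jx=(-x_2,x_1)^\top$. The choice $W^\top=\varepsilon x+Jx$, or any nonzero row if $x=0$, gives
\[
P_Wx=\frac{\varepsilon}{1+\varepsilon^2}\,(\varepsilon x+Jx).
\]
Solve \eqref{eq:x} on $[t_1,t_2]$ with this expression inserted, define $W(t)$ along the solution, and keep $W$ constant afterwards. In the time $s=\varepsilon(t-t_1)$ the limit equation is $x_1'=x_2$, $x_2'=-\delta x_1$, with solution
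\[
x=X\bigl(\delta^{-1/2}\sin(\sqrt\delta\,s),\ \cos(\sqrt\delta\,s)\bigr)^\top .
\]
This never vanishes, so $W$ is piecewise smooth for small $\varepsilon$. At $s=\pi/(2\sqrt\delta)$ we obtain $\|x(t_2)\|\to X/\sqrt\delta$.

Dividing \eqref{eq:cand} at $t_2$ by $\varepsilon^4$ and passing to the limit gives
\[
\delta^{-1/2}\bigl(\ee^{-\tau}x_0+(1-\ee^{-\tau})(r_1+r_2)\bigr)\le M\ee^{-\nu\tau}x_0+K_1r_1+K_2r_2 .
\]
With only $x_0$ nonzero, $\tau\to0$ yields $M\ge\delta^{-1/2}$ and $\tau\to\infty$ yields $\nu\le1$. With only $r_i$ nonzero, $\tau\to\infty$ yields $K_i\ge\delta^{-1/2}$.
\end{IEEEproof}

Theorem~\ref{thm:main} attains all four limits at once.

\section{Conclusions and Future Work}\label{sec:conclusions}

Weighting the squared error by the reciprocal activation slope reduces the tracking problem to one scalar inequality. Under Assumptions~\ref{as:curv}--\ref{as:force}, this proves GUUB at the rate stated in \cite{Silva25}, with corrected constants that are optimal in the sense of Proposition~\ref{prop:sharp}.

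\emph{Limitations.} As in \cite{Silva25}, ``global'' refers to all trajectories that remain unsaturated. In the mean-square case unsaturation must hold almost surely, which is restrictive for unbounded noise. The results concern the continuous-time equations \eqref{eq:hnn} and \eqref{eq:aug}. They do not address the coupled slack dynamics, feasibility of the estimates, or discretisation.

\emph{Future work.} It would be useful to find the sharp constants when Assumption~\ref{as:curv} is weakened to persistent excitation.

\end{document}
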